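# Block Proximal Extrapolated Gradient Method with Unbounded Majorizers: Growth Limits and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block proximal gradient methods with matrix majorizers solve nonconvex problems such as convolutional analysis operator learning (CAOL). Chun and Fessler showed that all limit points of their *Block Proximal Extrapolated Gradient method using a Majorizer* (BPEG-M) are critical. Their proof needs majorization matrices that are uniformly bounded above and below. This paper determines how far these bounds can be relaxed. Given sequences that bound the extreme eigenvalues of the majorizers, it gives a necessary and sufficient condition for all limit points of bounded runs to be critical, for each of five classes of cost functions. In particular, suppose that the eigenvalues at iteration $i$ lie between a positive constant and $O(i^\gamma)$. For semialgebraic costs, and for Kurdyka–Łojasiewicz costs, the guarantee then holds **if and only if $\gamma\le 2/3$**, although the iterates can fail to converge for every $\gamma>0$. The positive results allow more extrapolation than the original theorem and apply to CAOL. The counterexamples need only four scalar blocks and no extrapolation.

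## I. Introduction

Updating one block of variables at a time with a proximal gradient step is a standard approach to nonconvex problems in signal processing and machine learning [1]–[6]. BPEG-M [1] replaces the scalar step size of each block by a majorization matrix that may change at every iteration. The main theorem of [1] states that every limit point of the iterates is a critical point.

The usual guarantees restrict how these matrices can vary. The analyses in [2]–[5] keep step sizes or eigenvalues in a fixed compact subinterval of $(0,\infty)$, as does the proof in [1]. The inertial framework of [6] uses surrogates that depend continuously on bounded iterates, which has the same effect for quadratic surrogates. Frankel, Garrigos, and Peypouquet [7] allow unbounded eigenvalues, and prove convergence without extrapolation under the Kurdyka–Łojasiewicz (KL) inequality. However, they require the largest eigenvalue at one iteration to be at most a constant times the smallest eigenvalue at the next. This excludes majorizers that grow in one direction or block and stay bounded in another.

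Unbounded matrices without such a restriction have been studied for trust-region and proximal quasi-Newton methods [8]–[11]. There, growth up to linear in the iteration number gives a stationarity measure with *limit inferior* zero. That conclusion concerns one subsequence and says nothing about the other limit points.

This paper establishes *1)* conditions on the eigenvalues of the majorizers under which *every* limit point of BPEG-M is critical, and *2)* counterexamples showing that each condition is necessary. The largest eigenvalues may tend to infinity, the smallest may tend to zero, and the growth may be irregular. To our knowledge, no earlier result gives this guarantee for KL or semialgebraic costs when the eigenvalues are only known to lie in $[1,i^\gamma]$, for any $\gamma>0$.

Section II reviews BPEG-M and its existing guarantee. Section III states the new conditions and their necessity. Section IV applies them to CAOL. The Appendix fixes notation, and the supplementary material (sections with prefix "S") contains the proofs.

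## II. Backgrounds: BPEG-M and Its Existing Guarantee

Consider the block multi-nonconvex problem

$$
\min_x\ F(x):=f(x_1,\ldots,x_B)+\sum_{b=1}^B g_b(x_b),\qquad x_b\in\mathbb R^{n_b}. \tag{1}
$$

Fix $\lambda_b>1$ and $x^{(0)}=x^{(-1)}\in\operatorname{dom}F$. Write $d^{(i)}:=x^{(i)}-x^{(i-1)}$ and

$$
f_b^{(i)}(x_b):=f\big(x_1^{(i)},\ldots,x_{b-1}^{(i)},x_b,x_{b+1}^{(i-1)},\ldots,x_B^{(i-1)}\big).
$$

A *run* of BPEG-M is a sequence that satisfies, for $i\ge1$ and $b=1,\ldots,B$,

$$
\begin{aligned}
\acute x_b^{(i)}&=x_b^{(i-1)}+E_b^{(i)}d_b^{(i-1)},\\
x_b^{(i)}&\in\operatorname*{argmin}_{x_b}\ \big\langle\nabla f_b^{(i)}(\acute x_b^{(i)}),x_b\big\rangle+\frac{\lambda_b}{2}\big\|x_b-\acute x_b^{(i)}\big\|_{M_b^{(i)}}^2+g_b(x_b).
\end{aligned} \tag{2}
$$

Here $M_b^{(i)}\succ0$ is a symmetric majorization matrix and $E_b^{(i)}$ is an extrapolation matrix.

The theorem in [1, Sec. IV-B] asserts that each limit point $\bar x$ is critical and that the costs along the corresponding subsequence tend to $F(\bar x)$. Its statement bounds the majorizers only from below, but its proof also bounds them from above. Some upper restriction is needed. For $F(x)=x^2/2$, $E^{(i)}=0$, $M^{(i)}=L_i\ge1$, and $x^{(0)}=1$, the iterates are

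$$
x^{(i)}=\prod_{j=1}^i\Big(1-\frac1{\lambda L_j}\Big), \tag{3}
$$

and they have a noncritical limit whenever $\sum_j1/L_j<\infty$. We therefore read [1] as a theorem about uniformly bounded majorizers.

## III. BPEG-M: Exact Convergence Conditions with Unbounded Majorizers

### A. BPEG-M – Setup

**Definition 3.1 (Envelope and crossing cost).** An *envelope* is a pair of positive sequences $m_i\le L_i$ such that $m_iL_i\ge1$ and $\min\{m_i,1\}$ is nonincreasing. Define

$$
T_i:=\sum_{j=1}^i\frac1{L_j},\qquad S_i:=\sum_{j=1}^i\frac1{m_j},\qquad c_i:=\inf_{k>i}\Big\{T_k-T_i+\frac1{S_k-S_i}\Big\}. \tag{4}
$$

We call $c_i$ the *crossing cost*.

Every envelope has $L_i\ge1$ and $c_i>0$. Any two sequences with $1\le m_i\le L_i$ form an envelope, so the side conditions matter only when the lower bound decays. For power laws with $T_i\to\infty$, the crossing cost is of order $\sqrt{m_i/L_i}$.

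**Definition 3.2 (KL cost).** The function $F$ is *KL* if the following holds for every bounded set $U$ and level $\zeta\in\mathbb R$. There are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that

$$
\varphi'(F(x)-\zeta)\operatorname{dist}(0,\partial F(x))\ge1\quad\text{for all }x\in U\text{ with }0<F(x)-\zeta<\eta. \tag{5}
$$

It has *exponent* $\theta\in[1/2,1)$ if $\varphi(s)$ can always be taken to be a multiple of $s^{1-\theta}$.

Every lower semicontinuous function definable in an o-minimal structure is KL in this sense. For a semialgebraic one, (5) holds with a multiple of $s^{1-\theta}$ for some $\theta\in(1/2,1)$ that may depend on $U$ and $\zeta$ [12, Thm. 11 and Cor. 12 of the arXiv version]. Concavity can be arranged because a definable $\varphi'$ is monotone near zero.

### B. BPEG-M – Convergence Analysis

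Fix an envelope. The analysis uses four assumptions.

- *Assumption 1)* The function $f$ is continuously differentiable, each $g_b$ is proper and lower semicontinuous, and $\inf F>-\infty$.

- *Assumption 2)* For some constant $C_0$ and all $b,i,u,v$,
$$
\big\|\nabla f_b^{(i)}(u)-\nabla f_b^{(i)}(v)\big\|_{(M_b^{(i)})^{-1}}\le\|u-v\|_{M_b^{(i)}},\qquad C_0^{-1}m_iI\preceq M_b^{(i)}\preceq C_0L_iI.
$$

- *Assumption 3)* For some $\delta\in[0,1)$, all $b$, and all $i\ge2$,
$$
(E_b^{(i)})^TM_b^{(i)}E_b^{(i)}\preceq\delta^2\beta_b^2M_b^{(i-1)},\qquad \beta_b:=\frac{\sqrt{\lambda_b-1}}{\sqrt{\lambda_b-1}+\sqrt{\lambda_b+1}}.
$$

- *Assumption 4)* The run is bounded, $\nabla f$ is locally Lipschitz, and each $\partial g_b$ has a closed graph.

Assumption 3 is weaker than its counterpart in [1], which has $(\lambda_b-1)/(2(\lambda_b+1))$ in place of $\beta_b$. At $\lambda_b=2$, the bound increases from $1/6$ to about $0.366$.

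The graph of $\partial g_b$ is closed whenever $g_b$ is continuous on a closed domain. It is also closed for the $\ell^0$ penalty, whose subdifferential at $z$ is $\{w:w_nz_n=0\text{ for all }n\}$.

Write $\rho_i:=\operatorname{dist}(0,\partial F(x^{(i)}))$.

**Lemma 3.3 (Sequence bounds).** *Under Assumptions 1–3, $F(x^{(i)})\le F(x^{(0)})$, and $F(x^{(i)})$ has a finite limit $F^\star$. There is a nonincreasing sequence $r_i\to0$ whose decrements $\Delta_i:=r_{i-1}-r_i$ satisfy*

$$
m_i\|d^{(i)}\|^2\le C\Delta_i,\qquad r_{i-1}\le F(x^{(i)})-F^\star+C\Delta_i. \tag{6}
$$

*If Assumption 4 also holds, then*

$$
\rho_i^2\le CL_i\Delta_i. \tag{7}
$$

*Proof.* Given in Section S.I.

**Proposition 3.4 (Cost decay).** *Let Assumptions 1–4 hold and $T_i\to\infty$. If $F$ is KL, then $r_i=o(1/T_i)$. With exponent $\theta\in(1/2,1)$, one has $r_i=O(T_i^{-1/(2\theta-1)})$. With exponent $1/2$, one has $r_i=O(e^{-\epsilon T_i})$ for some $\epsilon>0$.*

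*Proof.* Given in Section S.II.

**Theorem 3.5 (Every limit point is critical).** *Let Assumptions 1–4 hold and $T_i\to\infty$. Then at least one limit point of the run is critical. If the cost and the envelope satisfy a row of Table I, then every limit point is critical.*

**Table I.** Conditions under which all limit points are critical.

| Row | Cost $F$ | Condition on the envelope | Case $m_i=1$, $L_i=i^\gamma$ |
|---|---|---|---|
| (i) | No further hypothesis | $\liminf c_i>0$ | $\gamma=0$ |
| (ii) | KL | $\liminf T_ic_i>0$ | $\gamma\le2/3$ |
| (iii) | Semialgebraic | $T_i^{1+\epsilon}c_i\to\infty$ for all $\epsilon>0$ | $\gamma\le2/3$ |
| (iv) | Exponent $\theta\in(1/2,1)$ | $T_i^{1/(2\theta-1)}c_i\to\infty$ | $\gamma<2/(1+2\theta)$ |
| (v) | Exponent $1/2$ | $e^{\epsilon T_i}c_i\to\infty$ for all $\epsilon>0$ | $\gamma<1$ |

*Proof.* Given in Section S.III.

The proof compares two quantities. After iteration $i$, the run has only $r_i$ left to lose. Reaching a fixed noncritical point from outside a neighborhood of it costs at least a constant times $c_i$. For $m_i=1$ and $L_i=i^\gamma$ with $\gamma<1$, the first is $o(i^{\gamma-1})$ for a KL cost, and the second is of order $i^{-\gamma/2}$. The exponents meet at $\gamma=2/3$.

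For comparison, the hypotheses in [7, Sec. 4.1] include $\inf m_i>0$ and $L_i\le Cm_{i+1}$. They imply $S_k-S_i\le C'(1+T_k-T_i)$, so those envelopes already satisfy row (i).

### C. BPEG-M – Necessity of the Conditions

No weaker condition on the envelope gives the conclusion of Theorem 3.5.

**Theorem 3.6 (Noncritical limit points).** *Fix an envelope, a number $\lambda>1$, and a row of Table I. Suppose that $T_i$ is bounded or that the condition in this row fails. Then some cost in the class of this row has a run that satisfies Assumptions 1–4 and has a noncritical limit point. The example has at most four scalar blocks, $\lambda_b=\lambda$, and $E_b^{(i)}=0$. Each $g_b$ is zero or the indicator of a compact interval.*

*Proof.* Given in Section S.IV.

Since the blocks are scalar, the same limits apply to the scalar-step updates of [2]–[4].

**Corollary 3.7 (Polynomial growth).** *Let $m_i=i^\mu$ and $L_i=i^\gamma$, with $|\mu|\le\gamma$. All limit points are critical for all KL costs and all runs satisfying Assumptions 1–4 if and only if*

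$$
3\gamma-\mu\le2.
$$

*The same equivalence holds for semialgebraic costs. For $\mu=0$, the exact ranges for all five classes are those in the last column of Table I.*

*Proof.* Given in Section S.V.

For example, the eigenvalues may range over $[i^{-1/2},i^{1/2}]$, with neither uniform bound.

The next result contains the theorem of [1] and gives its exact range when Assumption 4 is not imposed.

**Proposition 3.8 (Intermittently bounded majorizers).** *Let Assumptions 1–3 hold with $m_i=1$. Suppose that, for some integer $N$, every $N$ consecutive indices include one with $L_i\le N$. Then every limit point $\bar x$ is critical, and $F(x^{(i)})\to F(\bar x)$. If no such $N$ exists, then for some cost there is a run satisfying these assumptions with a noncritical limit point.*

*Proof.* Given in Section S.VI.

Theorem 3.5 cannot be obtained by proving convergence of the whole sequence, because that property has a different threshold.

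**Proposition 3.9 (Whole-sequence convergence).** *For a given envelope, all runs on semialgebraic costs satisfying Assumptions 1–4 converge to critical points if and only if $T_i\to\infty$ and $S_i=O(T_i^{1+\epsilon})$ for every $\epsilon>0$.*

*Proof.* Given in Section S.VI.

For $m_i=1$ and $L_i=i^\gamma$, this condition fails for every $\gamma>0$.

**Remark 3.10.** The closed-graph condition cannot be removed from Theorem 3.5, even for semialgebraic costs in one dimension. Section S.VII gives an example.

## IV. Convergent CAOL with Growing Majorizers

The CAOL models (P1) and (P2) in [1] have a filter block and a sparse code block. Their smooth part is quadratic. The filters lie in a compact algebraic set, with an additional polynomial penalty in (P2), and the codes carry an $\ell^0$ penalty. Identifying complex variables with pairs of real ones, both costs are semialgebraic and both block subdifferentials have closed graphs.

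The sublevel sets are bounded because the filters are bounded and the quadratic term is coercive in the codes. By Lemma 3.3, Assumption 4 therefore holds automatically. For runs with $\lambda_b>1$ in both blocks that satisfy Assumptions 2–3, we obtain two guarantees:

1. If the eigenvalues of the majorizers lie between a positive constant and $O(i^{2/3})$, all limit points are critical.
2. If they lie between a positive constant and $i^{o(1)}$, the filters and codes converge to a critical point.

The first guarantee covers recursively corrected majorizers without a cap on their size. Suppose that the majorizers are uniformly bounded below and that

$$
\|M_b^{(i+1)}\|\le\|M_b^{(i)}\|+C\|d^{(i)}\|^{2/3}.
$$

The proof of (6) does not use an upper bound on the majorizers, so $\sum_i\|d^{(i)}\|^2<\infty$. Hölder's inequality then gives $\|M_b^{(i)}\|=O(i^{2/3})$.

## V. Conclusion

BPEG-M does not need uniformly bounded or uniformly conditioned majorizers for all its limit points to be critical. The exact condition compares the crossing cost of the eigenvalue envelope with the worst-case decay of the cost. With a constant lower eigenvalue bound, the largest admissible growth exponent for semialgebraic and KL costs is $2/3$.

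These conditions are exact among guarantees that depend only on the envelope. A particular rule for designing majorizers may tolerate faster growth, and identifying such rules is a natural next step.

## Appendix: Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_M^2=x^TMx$. We write $\partial$ for the limiting subdifferential and call $x$ critical if $0\in\partial F(x)$. For (1), $\partial F(x)=\nabla f(x)+\prod_b\partial g_b(x_b)$ [15, Ex. 8.8 and Prop. 10.5]. The distance to the empty set is $+\infty$, and $\Pi_J$ is the projection onto an interval $J$. The letters $C,C'$ denote positive constants that do not depend on the iteration and may change between formulas. We write $a_i\asymp b_i$ if $a_i=O(b_i)$ and $b_i=O(a_i)$.

---

# Supplementary Material

## S.I. Proof of Lemma 3.3

We use upper and lower quadratic bounds at the extrapolated point, as Wen, Chen, and Pong [13] do for a convex regularizer.

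Fix $b,i$. Abbreviate $M=M_b^{(i)}$, $\lambda=\lambda_b$, $\beta=\beta_b$, $d=d_b^{(i)}$, $y=E_b^{(i)}d_b^{(i-1)}$, and $G=\nabla f_b^{(i)}(\acute x_b^{(i)})$. Integrating the gradient bound in Assumption 2 along a segment gives

$$
\big|f_b^{(i)}(\acute x_b^{(i)}+v)-f_b^{(i)}(\acute x_b^{(i)})-\langle G,v\rangle\big|\le\tfrac12\|v\|_M^2 .
$$

Taking $v=d-y$ and $v=-y$ yields

$$
f_b^{(i)}(x_b^{(i)})-f_b^{(i)}(x_b^{(i-1)})\le\langle G,d\rangle+\tfrac12\|d-y\|_M^2+\tfrac12\|y\|_M^2 .
$$

Comparing $x_b^{(i)}$ with $x_b^{(i-1)}$ in (2) yields

$$
g_b(x_b^{(i)})-g_b(x_b^{(i-1)})\le-\langle G,d\rangle-\tfrac\lambda2\|d-y\|_M^2+\tfrac\lambda2\|y\|_M^2 .
$$

Thus the change in $F$ during this block update is at most

$$
-\tfrac{\lambda-1}2\|d-y\|_M^2+\tfrac{\lambda+1}2\|y\|_M^2\le-A_b\|d\|_M^2+A_b\beta^{-2}\|y\|_M^2,
$$

where $A_b:=(\lambda-1)(1-\beta)/2>0$. The last step uses

$$
\|d-y\|_M^2\ge(1-\beta)\|d\|_M^2-(\beta^{-1}-1)\|y\|_M^2,\qquad(\lambda+1)\beta^2=(\lambda-1)(1-\beta)^2 .
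$$

Let $Q_i:=\sum_bA_b\|d_b^{(i)}\|_{M_b^{(i)}}^2$ and $Q_0:=0$. Summing over the blocks and using Assumption 3 gives

$$
F(x^{(i)})+Q_i\le F(x^{(i-1)})+\delta^2Q_{i-1}.
$$

Hence $\Phi_i:=F(x^{(i)})+\frac{1+\delta^2}2Q_i$ satisfies

$$
\Phi_{i-1}-\Phi_i\ge\tfrac{1-\delta^2}2(Q_i+Q_{i-1}). \tag{S.1}
$$

In particular, $F(x^{(i)})\le\Phi_0=F(x^{(0)})$. Since $F$ is bounded below, $\Phi_i$ decreases to a finite limit $F^\star$. Then $Q_i\to0$ and $F(x^{(i)})\to F^\star$.

Set $r_i:=\Phi_i-F^\star$. The first bound in (6) follows from (S.1) and Assumption 2. The second follows from (S.1) and

$$
r_{i-1}=F(x^{(i)})-F^\star+\tfrac{1+\delta^2}2Q_i+\Delta_i .
$$

Inequality (S.1) and Assumption 3 also give, in each block,

$$
\|x_b^{(i)}-\acute x_b^{(i)}\|_{M_b^{(i)}}^2\le C\Delta_i. \tag{S.2}
$$

By the optimality condition for (2), $\partial F(x^{(i)})$ contains the vector $w^{(i)}$ with blocks

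$$
w_b^{(i)}=\big[\nabla_{x_b}f(x^{(i)})-\nabla f_b^{(i)}(x_b^{(i)})\big]+\big[\nabla f_b^{(i)}(x_b^{(i)})-G-\lambda M(d-y)\big]. \tag{S.3}
$$

The second bracket has $M^{-1}$-norm at most $(1+\lambda)\|d-y\|_M$. By (S.2), its Euclidean norm is at most $C\sqrt{L_i\Delta_i}$. Under Assumption 4, the first bracket has norm at most $C\|d^{(i)}\|$. This is at most $C'\sqrt{L_i\Delta_i}$, by (6) and $m_iL_i\ge1$. These two bounds prove (7). ∎

## S.II. Proof of Proposition 3.4

The argument integrates $(\varphi')^2$, as in [7, Thm. 5]. We may assume that $r_i>0$ for all $i$, since otherwise $r_i$ is eventually zero. Take $\varphi$ from (5) for $\zeta=F^\star$ and a bounded set containing the run.

By (6), either $\Delta_i\ge r_{i-1}/(2C)$ or $F(x^{(i)})-F^\star\ge r_{i-1}/2$. In the second case, for large $i$, concavity of $\varphi$ together with (5) and (7) gives

$$
1\le\varphi'(r_{i-1}/2)^2\rho_i^2\le C\varphi'(r_{i-1}/2)^2L_i\Delta_i .
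$$

Since $L_i\ge1$, both cases imply $1/L_i\le W(r_{i-1})\Delta_i$, where

$$
W(s):=C'\big(\varphi'(s/2)^2+1/s\big)
$$

is nonincreasing. Summing from a sufficiently large index $i_0$ gives

$$
T_i\le T_{i_0}+\int_{r_i}^{r_{i_0}}W(s)\,ds .
$$

Concavity gives $s\varphi'(s)\le\varphi(s)\to0$ as $s\downarrow0$. Thus $W(s)=o(s^{-2})$, and so $T_i=o(1/r_i)$.

If $\varphi$ is a multiple of $s^{1-\theta}$, then $W(s)=O(s^{-2\theta})$. This gives $T_i=O(r_i^{1-2\theta})$ for $\theta>1/2$ and $T_i=O(\log(1/r_i))$ for $\theta=1/2$. ∎

## S.III. Proof of Theorem 3.5

Bounding the cost of repeated passages through a noncritical region is a classical technique; see, e.g., [14]. Here that cost may tend to zero, so we compare it with $r_i$.

By (7), $\sum_i\rho_i^2/L_i<\infty$. Since $T_i\to\infty$, we have $\liminf\rho_i=0$. The run is bounded and $\partial F$ has a closed graph, so some limit point is critical.

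Suppose that $\bar x$ is a noncritical limit point. By the closed graph, there is $\eta>0$ such that $\operatorname{dist}(0,\partial F)\ge\eta$ on the ball $U$ of radius $2\eta$ about $\bar x$. Because $\liminf\rho_i=0$, the run is outside $U$ infinitely often. Hence there are arbitrarily large $p<q$ with

$$
x^{(p)}\notin U,\qquad x^{(p+1)},\ldots,x^{(q)}\in U,\qquad\|x^{(q)}-\bar x\|\le\eta .
$$

Summing (7) over $p<i\le q$ gives

$$
\eta^2(T_q-T_p)\le Cr_p .
$$

The Cauchy–Schwarz inequality and (6) give

$$
\eta^2\le\Big(\sum_{i=p+1}^q\|d^{(i)}\|\Big)^2\le(S_q-S_p)\sum_{i=p+1}^qm_i\|d^{(i)}\|^2\le C(S_q-S_p)r_p .
$$

Therefore $c_p\le2Cr_p/\eta^2$ for infinitely many $p$.

However, each row of Table I implies $r_i=o(c_i)$. For row (i), this follows from $r_i\to0$. For rows (ii), (iv), and (v), it follows from Proposition 3.4. For row (iii), the single instance of (5) used in Section S.II holds with some $\theta\in(1/2,1)$. Since $1/(2\theta-1)>1$, the condition of row (iii) implies that of row (iv) for this $\theta$. In every case we have a contradiction. ∎

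## S.IV. Proof of Theorem 3.6

If $T_i$ is bounded, use (3); the cost $x^2/2$ belongs to all five classes. Assume from now on that $T_i\to\infty$, and put

$$
h_i:=1/L_i\le1,\qquad\ell:=1/(6\lambda).
$$

The construction has two slowly decaying variables whose difference exerts a small alternating force on a third variable $u$. During selected windows of iterations, $u$ crosses a noncritical region before a fourth variable $z$ can move appreciably.

### A. A function with prescribed gradient flow

Call $\sigma:[0,\infty)\to(0,\infty)$ a *profile* if it is integrable and $\log\sigma$ is $\ell$-Lipschitz. Positive multiples and integrable sums of profiles are profiles.

Let $V(s):=\int_s^\infty\sigma$. Define an even function $\psi$ by $\psi(0)=0$ and

$$
\psi'(V(s))=\sigma(s)\quad(s\ge0),\qquad\psi'(v)=\sigma(0)\quad(v\ge V(0)).
$$

The Lipschitz condition gives $\sigma(s)\le\ell V(s)$ and $|\sigma(s)-\sigma(s')|\le\ell|V(s)-V(s')|$. Thus $\psi\ge0$ is continuously differentiable and $\psi'$ is $\ell$-Lipschitz on $\mathbb R$. A change of variables gives

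$$
\psi(V(s))=\int_s^\infty\sigma^2. \tag{S.4}
$$

If $\sigma$ is nonincreasing, then $\psi$ is convex.

### B. Choice of windows and profile

Failure of the condition in any row gives indices $p_n\to\infty$ with $c_{p_n}\to0$. Write $\tau_n:=T_{p_n}$ and $\eta_n:=26c_{p_n}$. Choose these indices so that $\eta_n\le1$, $\tau_1\ge1/\ell$, $\tau_{n+1}\ge5\tau_n$, and the second column below holds. The third column then defines a profile.

| Failing row | Choice of indices | Profile $\sigma(s)$ |
|---|---|---|
| (i) | $\eta_n\le4^{-n}$ | $\sum_n2^{-n}e^{-\ell\lvert s-2\tau_n\rvert}$ |
| (ii) | $\tau_n\eta_n\le4^{-n}$ | $\sum_n2^{-n}\tau_n^{-1}e^{-s/\tau_n}$ |
| (iv) | $\eta_n=O(\tau_n^{-1/(2\theta-1)})$ | $(s+\nu/\ell)^{-\nu}$ with $\nu=\theta/(2\theta-1)$ |
| (v) | $\eta_n=O(e^{-10\nu\tau_n})$ for some $\nu\in(0,\ell]$ | $e^{-\nu s}$ |

On $[-V(0),V(0)]$, the function $\psi$ is a multiple of $|v|^{1/(1-\theta)}$ in row (iv) and of $v^2$ in row (v).

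If row (iii) fails, then row (iv) fails for $\theta=1-1/k$ with a sufficiently large even integer $k$. We use that profile, for which $\psi$ is semialgebraic.

For each $n$, there is $q_n>p_n$ with

$$
T_{q_n}-T_{p_n}\le\eta_n,\qquad\sum_{i=p_n+1}^{q_n}\min\{1,\eta_n/m_i\}\ge4. \tag{S.5}
$$

To see this, write $p=p_n$ and $c=c_p$. By (4), some $q>p$ satisfies $T_q-T_p\le2c$ and $\sum_{i=p+1}^q8c/m_i\ge4$. If every term of this sum is at most $1$, take $q_n=q$. Otherwise $m_i<8c<1$ for some $i\le q$. Definition 3.1 then gives $h_j\le m_j<8c$ for all $j\ge q$, and $q_n=q+3$ satisfies (S.5).

### C. The alternating force

Put $\omega_n=1$ in row (i) and $\omega_n=\tau_n/2$ in the other rows. Define $\omega$ by $\omega(0)=0$, by $\omega=(-1)^{n+1}\omega_n$ on $[\tau_n,2\tau_n]$, and by linear interpolation elsewhere. The spacing of the $\tau_n$ makes $\omega$ $1$-Lipschitz. Define the signed integral

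$$
D(T):=\int_{2T-\omega(T)}^{2T+\omega(T)}\sigma(s)^2\,ds .
$$

In row (i), $|D(T)|\ge2e^{-10\ell}4^{-n}$ on $[\tau_n,\tau_n+2]$. Also, $|D(T)|\le C\sigma(2T)$ for all $T$, since $|\omega|\le1$ and $\sigma$ is a bounded profile.

In the other rows, $\sigma$ is nonincreasing, so

$$
|D(T)|\ge\tau_n\sigma(5\tau_n)^2\quad\text{on }[\tau_n,2\tau_n], \tag{S.6}
$$

and $|D(T)|\le2T\sigma(T)^2\le2V(0)\sigma(T)$ for all $T$.

In all cases, $D$ is bounded. Moreover, $\sum_ih_i|D(T_{i-1})|<\infty$ by comparison with $\int_0^\infty\sigma$, because $h_i\le1$ and $\log\sigma$ is Lipschitz. After multiplying $\sigma$ by a small constant, we may assume

$$
\sup_T|D(T)|\le\tfrac12,\qquad\sum_ih_i|D(T_{i-1})|\le\tfrac12. \tag{S.7}
$$

The lower bounds on $|D|$ and the choice of indices then give $a\in(0,1]$ such that

$$
(-1)^{n+1}D(T)\ge a\eta_n\quad\text{for all }n\text{ and }T\in[\tau_n,\tau_n+2]. \tag{S.8}
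$$

### D. The cost and the run

Set $\alpha:=\sqrt{a/(8\lambda)}$ and

$$
f(u,z,v_-,v_+):=(3+u)\psi(v_-)+(3-u)\psi(v_+)+\alpha(u^2-1)z. \tag{S.9}
$$

Let $F$ be $f$ plus the indicators of $u\in[-2,2]$ and $z\in[0,1]$. Then $F\ge-\alpha$ and $\nabla f$ is locally Lipschitz. Update the blocks in the order $u,z,v_-,v_+$, starting from $(2,0,V(0),V(0))$.

For a scalar block, (2) is a projected gradient step of size $t=1/(\lambda M)$. Assumption 2 thus requires two things. The step must satisfy $h_i/C\le t\le C/m_i$, and $\lambda t$ times the Lipschitz constant of the block gradient must be at most $1$. Recall that $h_i\le1/m_i$.

*The blocks $v_\pm$.* Prescribe

$$
v_\pm^{(i)}:=V\big(2T_i\pm\omega(T_i)\big).
$$

At iteration $i$, the argument of $V$ increases by an amount in $[h_i,3h_i]$. Since $3\ell<1/2$,

$$
v_\pm^{(i)}=v_\pm^{(i-1)}-\xi\,\psi'(v_\pm^{(i-1)})\quad\text{for some }\xi\in[h_i/2,5h_i].
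$$

Whatever the value of $u^{(i)}\in[-2,2]$, this is a gradient step of size $\xi/(3\mp u^{(i)})$. The block Lipschitz constant is at most $(3\mp u^{(i)})\ell$, and $\lambda\ell\xi<1$. Hence the step is admissible. By (S.4),

$$
\psi(v_-^{(i)})-\psi(v_+^{(i)})=D(T_i).
$$

*The blocks $u$ and $z$.* The function $f$ is affine in $z$, so the step size $h_i$ is admissible for that block. The updates are

$$
\begin{aligned}
u^{(i)}&=\Pi_{[-2,2]}\big(u^{(i-1)}-t_iG_i\big),\qquad G_i:=D(T_{i-1})+2\alpha u^{(i-1)}z^{(i-1)},\\
z^{(i)}&=\Pi_{[0,1]}\big(z^{(i-1)}+\alpha h_i(1-(u^{(i)})^2)\big).
\end{aligned}
$$

Outside the windows, take $t_i=h_i$. For $p_n<i\le q_n$, take

$$
t_i:=\max\Big\{h_i,\ \frac{\min\{1,\eta_n/m_i\}}{|G_i|}\Big\}. \tag{S.10}
$$

The bound (S.11) below shows that $G_i\ne0$ there.

We prove by induction that $z^{(p_n)}=0$ and $(-1)^{n+1}u^{(p_n)}\ge3/2$.

*Waiting.* Suppose that $|u|=2$ and $z=0$ at some iteration. As long as $t_i=h_i$, (S.7) limits the total movement of $u$ to $1/2$. Thus $|u|\ge3/2$, which in turn keeps $z$ at zero. This proves the claim for $n=1$.

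*Crossing.* Assume the claim for an odd $n$. The even case is symmetric under $(u,D)\mapsto(-u,-D)$. Throughout the window, $0\le z^{(i)}\le\alpha\eta_n$ by (S.5). Hence $|2\alpha uz|\le4\alpha^2\eta_n\le a\eta_n/2$, and (S.7)–(S.8) give

$$
a\eta_n/2\le G_i\le1. \tag{S.11}
$$

Consequently,

$$
\min\{1,\eta_n/m_i\}\le t_iG_i\le1 .
$$

By (S.5), $u^{(q_n)}=-2$. Since $u$ moves by at most $1$ per iteration, some index $j_n$ in the window satisfies $|u^{(j_n)}|\le1/2$.

*Resetting.* Let $k$ be the first index with $T_k>\tau_n+2$. For $q_n<i\le k$, (S.11) continues to hold, $u$ stays at $-2$, and $z$ decreases by $3\alpha h_i$ per iteration until it reaches zero. Since $T_k-T_{q_n}>1$ and $z^{(q_n)}\le\alpha$, we have $z^{(k)}=0$. Also, $T_k\le\tau_n+3<\tau_{n+1}$. The waiting argument now proves the claim for $n+1$.

*Admissibility of $t_i$.* In a window, (S.10)–(S.11) give $h_i\le t_i\le2/(am_i)$ and $t_i\le2/(a\eta_n)$. The Lipschitz constant of the $u$-gradient is $2\alpha z^{(i-1)}$, and

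$$
2\lambda t_i\alpha z^{(i-1)}\le4\lambda\alpha^2/a=1/2 .
$$

Outside the windows, $t_i=h_i\le1$ and $z\le\alpha$, so the same product is at most $2\lambda\alpha^2<1$. The run is bounded, and Assumptions 1–4 all hold.

Along the indices $j_n$, we have $z\to0$ and $v_\pm\to0$. The run therefore has a limit point $(\bar u,0,0,0)$ with $|\bar u|\le1/2$. The $z$-component of $\partial F$ at that point is

$$
\alpha(\bar u^2-1)+(-\infty,0],
$$

which does not contain zero. This limit point is not critical.

### E. The cost belongs to the required class

Row (i) requires nothing more, and in row (iii) the cost is semialgebraic by construction. In the remaining rows $\psi$ is convex, and we verify (5).

At a point of $\operatorname{dom}F$, let

$$
\rho:=\operatorname{dist}(0,\partial F),\qquad\bar v:=\max\{|v_-|,|v_+|\},\qquad H:=\alpha(u^2-1)z .
$$

Suppose that $\rho<\rho_\ast:=\min\{\alpha/2,\sigma(0)\}$. The $v_\pm$-components give $\psi'(\bar v)\le\rho$. Hence $\bar v<V(0)$ and $\psi(\bar v)\le V(0)\rho$. Nonzero normal vectors to $[-2,2]$ at $u$ have the sign of $u$, so the $u$-component gives

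$$
2\alpha|u|z\le\rho+\psi(\bar v)\le C\rho .
$$

There are three cases.

- If $z=0$, then $H=0$.
- If $0<z<1$, the $z$-component gives $\alpha|u^2-1|\le\rho$. Then $u^2\ge1/2$, $z\le C\rho$, and $|H|\le C\rho^2$.
- If $z=1$, then $H+\alpha=\alpha u^2\le C\rho^2$.

Therefore, whenever $\rho<\rho_\ast$,

$$
\operatorname{dist}(F,\{0,-\alpha\})\le C_1\big(\psi(\bar v)+\rho^2\big)\le C\rho \tag{S.12}
$$

for a fixed constant $C_1$. Near any level $\zeta\notin\{0,-\alpha\}$, it follows that $\rho$ is bounded away from zero. There (5) holds with any exponent.

Now let $\zeta\in\{0,-\alpha\}$ and $s:=F-\zeta\in(0,\alpha/2)$. By (S.12), either $\rho\ge\rho_\ast$, or $\rho^2\ge s/(2C_1)$, or $\psi(\bar v)\ge s/(2C_1)$. In the last case,

$$
\rho\ge\psi'\big(\psi^{-1}(s/(2C_1))\big)=\frac1{(\psi^{-1})'(s/(2C_1))},
$$

where $\psi^{-1}$ is the inverse of $\psi$ on $[0,\infty)$. Hence (5) holds with a sufficiently large multiple of the concave function

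$$
\psi^{-1}\big(s/(2C_1)\big)+\sqrt s .
$$

So $F$ is KL. It has exponent $\theta$ in row (iv) and exponent $1/2$ in row (v). ∎

## S.V. Proof of Corollary 3.7

If $\gamma>1$, then $T_i$ is bounded and all the stated inequalities fail. Let $\gamma\le1$. For $1\le n\le i$,

$$
T_{i+n}-T_i+\frac1{S_{i+n}-S_i}\asymp ni^{-\gamma}+\frac{i^\mu}n .
$$

The right side is at least $2i^{-(\gamma-\mu)/2}$, and it has this order at $n=\lceil i^{(\gamma+\mu)/2}\rceil\le i$. For $n>i$, we have $T_{i+n}-T_i\ge1/2$. Thus

$$
c_i\asymp i^{-(\gamma-\mu)/2}.
$$

Also, $T_i\asymp i^{1-\gamma}$ for $\gamma<1$ and $T_i\asymp\log i$ for $\gamma=1$. Substituting these orders into Theorems 3.5 and 3.6 gives the stated ranges. ∎

## S.VI. Proofs of Propositions 3.8–3.9

*Proposition 3.8.* The first part adapts the limit argument of [1] and [3]. By (6) and (S.2), $d^{(i)}\to0$ and $x^{(i)}-\acute x^{(i)}\to0$. Take a subsequence converging to $\bar x$. After shifting each index by less than $N$, we may assume that $x^{(i_j)}\to\bar x$ and $L_{i_j}\le N$.

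Lower semicontinuity gives $F(\bar x)\le F^\star<\infty$. Compare $x_b^{(i_j)}$ with $\bar x_b$ in (2). The matrices $M_b^{(i_j)}$ and the gradients are bounded, so

$$
\limsup_jg_b(x_b^{(i_j)})\le g_b(\bar x_b).
$$

Hence $F(\bar x)=F^\star$. In (S.3), the first bracket tends to zero along $i_j$ by continuity of $\nabla f$, and the second is $O(\sqrt{\Delta_{i_j}})$. Thus $w^{(i_j)}\to0$ while $F(x^{(i_j)})\to F(\bar x)$, which gives $0\in\partial F(\bar x)$.

For the converse, every $N$ admits $N$ consecutive indices with $L_i>N$. Using the first $\lfloor\sqrt N\rfloor$ of them in (4) gives a crossing cost of at most $N^{-1/2}+1/\lfloor\sqrt N\rfloor$. Each $c_i$ is positive, so $\liminf c_i=0$, and Theorem 3.6 applies. ∎

*Proposition 3.9.* Assume the condition. For a semialgebraic cost, Section S.II gives $r_i=O(T_i^{-1-2\epsilon})$ for some $\epsilon>0$. Let

$$
J_n:=\{i:2^n\le T_{i-1}<2^{n+1}\}.
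$$

The Cauchy–Schwarz inequality, (6), and $S_i=O(T_i^{1+\epsilon})$ give

$$
\sum_{i\in J_n}\|d^{(i)}\|\le C\Big(\sum_{i\in J_n}\frac1{m_i}\Big)^{1/2}\Big(\sum_{i\in J_n}\Delta_i\Big)^{1/2}\le C'2^{-n\epsilon/2}.
$$

The run thus has finite length. Its limit is critical by the first assertion of Theorem 3.5.

For the converse, (3) handles bounded $T_i$. Otherwise, suppose that $S_i\ne O(T_i^{1+\epsilon})$ for some $\epsilon>0$. Summing over the sets $J_n$ shows that there are arbitrarily large $\tau$ with

$$
\sum_{i:\ \tau\le T_{i-1}<2\tau}\frac1{m_i}\ge\tau^{1+\epsilon}.
$$

Choose such numbers $\tau_n$ with $\tau_1\ge1/\ell$ and $\tau_{n+1}\ge5\tau_n$. Use the semialgebraic profile of Section S.IV with $1/(2\theta-1)\le1+\epsilon$, and define $\omega$, $D$, and $v_\pm^{(i)}$ as there. By (S.6), there is $a\in(0,1]$ with

$$
(-1)^{n+1}D\ge a\tau_n^{-1-\epsilon}\quad\text{on }[\tau_n,2\tau_n].
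$$

Set $\alpha=0$ in (S.9). The function $f$ is then affine in $u$, so $t_i=4/(am_i)$ is admissible for every $i$. The iterations with $\tau_n\le T_{i-1}<2\tau_n$ drive $u$ to $2(-1)^n$. The run therefore does not converge. ∎

## S.VII. Example for Remark 3.10

Let $m_i=L_i=i^\gamma$ with $0<\gamma\le1$. Then $T_i\to\infty$ and $c_i\ge2$, so the envelope satisfies the condition of every row of Table I.

Take $f=\psi$ for the semialgebraic profile of Section S.IV, with an even integer $k\ge4$ such that $2/(k-2)\le\gamma$. Since $V(s)\asymp(1+s)^{-1/(k-2)}$ and $T_i\le i$, there is $\epsilon>0$ with $L_iV(T_i)^2>4\epsilon$ for all $i$. Define the lower semicontinuous function

$$
g(x):=\begin{cases}+\infty,&x<-1,\\ \epsilon x,&-1\le x\le0,\\ \epsilon,&x>0.\end{cases}
$$

A gradient step of some admissible size $\xi_i\in[h_i/2,h_i]$ maps $V(T_{i-1})$ to $V(T_i)$. The proximal step leaves this point unchanged. Indeed, its proximal objective value is $\epsilon$, whereas every $x\le0$ has value at least $V(T_i)^2/(2\xi_i)-\epsilon>\epsilon$.

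Thus $x^{(i)}=V(T_i)$ is a run that satisfies every assumption except the closed-graph condition. It converges to $0$, and $\partial F(0)=[\epsilon,\infty)$ does not contain zero. ∎
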